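# Untimed Communication Equilibria in Extensive-Form Games: A Revelation Principle and a P versus EXP Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Farina and Sandholm (2023) showed that the linear deviations of an extensive-form game are those of a player who queries a mediator out of step with the game. They asked what becomes of communication equilibrium when players have this freedom. We give a definition, prove a revelation principle, and classify every periodic turn order. The concept coincides with communication equilibrium exactly when any three consecutive turns belong to three different players. An optimal equilibrium can be computed in polynomial time unless two players pass the turn back and forth in the pattern $i,k,i,k$. If they do, as in alternating two-player games, the problem is EXP-complete on explicitly given game trees, and its approximate version is PSPACE-complete. Removing the mediator's clock thus turns a polynomial-time problem into one that provably has no polynomial-time algorithm. Along the way, we show that quantified linear programming is EXP-complete.

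## 1 Introduction

In a *communication equilibrium* (Forges, 1986; Myerson, 1986), players report their observations to a mediator and receive recommendations in return. This concept has a special place in equilibrium computation. Optimal extensive-form and linear correlated equilibria are NP-hard to find (von Stengel and Forges, 2008; Farina and Pipis, 2023), but optimal communication equilibria can be found in polynomial time (Zhang and Sandholm, 2022).

The definition assumes that a player sends exactly one message per move. Zhang, Farina and Sandholm (2023), henceforth ZFS, dropped this assumption for mediators that pass no information between players, and obtained precisely the linear correlated equilibria. They left the general case open. With three or more players, they expected the concept to collapse to the timed one if everyone moves often enough, since honest players act as a clock. With two players, they observed that the mediator cannot tell whose messages are out of step.

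This paper makes two main contributions. The first is a definition, with a revelation principle, and an exact condition for the collapse.

**Theorem.** *Fix a periodic turn order. Untimed and timed communication equilibria have the same outcomes in all games with that order if and only if any three consecutive turns belong to three different players.*

The second is the complexity of the concept. A *rally* is a stretch of consecutive turns of the form $i^+k^+i^+k^+$, where $i\ne k$ and $i^+$ means one or more turns of player $i$.

**Theorem (Dichotomy).** *Fix a periodic turn order. If it has no rally, an optimal untimed communication equilibrium can be computed in polynomial time. If it has a rally, the problem is EXP-complete, and its approximate version is PSPACE-complete.*

By the time hierarchy theorem, the separation between the two cases is unconditional. Table 1 summarizes the results.

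| Turn order | Example | Collapses? | Optimal equilibrium |
|---|---|---|---|
| Any three consecutive turns distinct | $123123\ldots$ | Yes | P |
| Other orders without a rally | $12131213\ldots$ | No | P |
| Orders with a rally | $1212\ldots$, $\;1212312123\ldots$ | No | EXP-complete |

*Table 1: Untimed communication equilibria, by turn order.*

The source of hardness is simple. During a rally, one player speaking early looks exactly like the other speaking late. Each rally therefore lets a deviator choose one bit without being identified. The mediator must deter both suspects along each of exponentially many bit strings, although the game tree is small.

## 2 Preliminaries

### 2.1 Extensive-Form Games and Turn Orders

We consider finite games with chance, perfect recall and $n\ge2$ players. A game is given as an explicit tree with $N$ nodes and rational data. A leaf $z$ has chance probability $c(z)$ and utilities $u_i(z)$. No player moves more than $H$ times on any path. Moves with a single action are allowed.

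Our notation follows ZFS. A decision point (information set) $j$ has action set $A_j$, and playing $a$ there yields the sequence $ja$. The empty sequence is $\varnothing$. The decision points immediately following a sequence $\sigma$ form the set $C_\sigma$.

A *turn order* is an infinite word $\omega$ over the players, in which every player appears. A game *follows* $\omega$ if, on every path, the $t$-th non-chance move belongs to $\omega_t$. Paths may end at different times.

An *outcome* is a distribution over leaves. Given a rational objective $f$ on the leaves, the *value* of an outcome is $\mathbb E f(z)$. An equilibrium is *optimal* if its outcome has maximum value.

### 2.2 Communication Equilibria and UTC Deviations

In a *timed communication equilibrium*, the acting player sends one message to a mediator, receives a private reply, and acts. No player can gain by changing its messages or actions.

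In the *untimed communication (UTC) decision problem* of ZFS, a player has both a true position and a reported sequence $\tilde\sigma$. At a true decision point $j$, it can play some $a\in A_j$. It can instead query some $\tilde\jmath\in C_{\tilde\sigma}$, observe a reply $\tilde a$, and remain at $j$ with reported sequence $\tilde\jmath\tilde a$. This decision problem is a DAG with $O(N^2)$ nodes.

Suppose the replies come from a pure profile sampled in advance. ZFS prove that obedience is then an equilibrium exactly when the sampling distribution is a linear correlated equilibrium.

## 3 Untimed Mediators and the Revelation Principle

**Definition 3.1.** An *untimed mediator* is a randomized machine with private memory and a finite message alphabet. It answers each message privately and at once. It sees the messages, their senders and their order, and nothing else. At each decision point, the acting player may exchange any number of messages with it, possibly none, before acting. Each strategy uses a bounded number of messages.

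An *untimed communication $\varepsilon$-equilibrium* is a mediator together with a strategy profile from which no player can gain more than $\varepsilon$.

From now on, "equilibrium" refers to this concept, with $\varepsilon=0$ unless stated otherwise.

A mediator is *direct* if it stores a reported sequence $\tilde\sigma_i$ for each player and answers a query $j\in C_{\tilde\sigma_i}$ with some $a\in A_j$, updating $\tilde\sigma_i$ to $ja$. Any other message gets a blank reply and is ignored. A player is *honest* if it queries each true decision point once, on reaching it, and obeys. A *direct equilibrium* has a direct mediator and honest players.

**Theorem 3.2 (Revelation principle).** *Every $\varepsilon$-equilibrium has the same outcome as a direct $\varepsilon$-equilibrium.*

*Proof.* The direct mediator simulates the original mediator and a copy of each player's equilibrium strategy. On a query $j$ from player $i$, it presents $j$ to the copy of $i$, lets the copy exchange its messages, and returns the copy's action. Honest play reproduces the original outcome.

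Any deviation against this mediator can be reproduced against the original one. The deviator runs its copy itself, and sends the copy's messages whenever the deviation would make a query. This is legal because it may send any number of messages on a turn. ∎

Timed deviations are untimed deviations, so every direct equilibrium is a timed communication equilibrium. A mediator may also sample its replies in advance. At the level of outcomes, therefore,

$$\text{linear correlated}\ \subseteq\ \text{untimed communication}\ \subseteq\ \text{timed communication}.$$

In particular, equilibria always exist.

**Theorem 3.3.** *Let $\omega$ be periodic. The second inclusion is an equality for all games following $\omega$ if and only if any three consecutive letters of $\omega$ are distinct.*

*Proof.* Section 4 proves necessity. For sufficiency, take a timed equilibrium. Run its mediator as long as the word of senders is a prefix of $\omega$. At the first departure, blame the sender if it also sent the previous message. Otherwise, blame the player whose message was expected.

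This rule blames a lone deviator $i$ correctly. Consider the first turn $t$ on which $i$ does not send exactly one message. If it sends a second, that message is a departure and repeats the previous sender. If it sends none, the next message, if any, comes from $\omega_{t+1}\notin\{\omega_{t-1},\omega_t\}$.

Afterwards, ignore $i$. The remaining players send one message per turn, so the mediator knows where $i$'s turns fall and inserts a default message for each. The deviator could have obtained the same play in the timed game by sending those default messages and ignoring the replies. ∎

## 4 Example

Suppose that, after renaming players, $\omega$ contains the pattern $11$ or $121$. Consider the following game, in which all unmentioned turns have a single action.

Player 2 privately observes a uniform bit $s$ and has a turn. It then privately learns whether it is *friendly* (probability $2/3$) or *hostile*. Later, the pattern occurs.

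- On the pattern's first turn, player 1 may pass or bet on $s$. Passing pays it $0$, and a bet pays $+1$ if right and $-1$ if wrong.
- On the pattern's last turn, player 1 announces a bit. A friendly player 2 gets $1$ if the bit equals $s$, and a hostile player 2 gets $1$ if it does not.

All other payoffs are zero.

The outcome in which player 1 passes and then announces $s$ is a timed equilibrium outcome. The mediator stores player 2's first report of $s$ and releases it on the last turn. Reporting truthfully pays $2/3$, while lying pays $1/3$.

No direct untimed equilibrium has this outcome. Suppose play is honest until the pattern, and then player 1's two queries arrive consecutively. The second reply must equal $s$ with probability one. For the pattern $11$, this is because that is honest play. For $121$, it is because a hostile player 2 could otherwise gain by staying silent. Player 1 can therefore send both queries before betting, and win the bet.

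## 5 Computing Optimal Equilibria

**Theorem 5.1.** *For any number of players, an optimal equilibrium can be computed*

*(a) in time $2^{O(H)}$ times a polynomial in the input size, in every game;*

*(b) in polynomial time, in every game following a turn order with no rally.*

*Proof.* (a) A *transcript* $h$ is an ordered list of queries and replies. Let $\mu(h)$ be the probability that a direct mediator gives the replies in $h$ when fed its queries. Only transcripts that can arise with at most one dishonest player matter. On these, the possible vectors $\mu$ are described by the sequence-form constraints

$$\mu\ge0,\qquad \mu(\varnothing)=1,\qquad \sum_{a\in A_j}\mu(h,ja)=\mu(h).$$

The value and the honest payoffs are linear in $\mu$.

Against honest opponents, player $i$ faces the tree of paths in its UTC decision problem. Let $\pi$ be such a path, ending with the true sequence $ja$. Let $z$ be a leaf whose last sequence for $i$ is $ja$. Together, $z$ and $\pi$ determine the transcript $h(z,\pi)$: the leaf specifies the honest exchanges, and $\pi$ specifies $i$'s exchanges and their turns. Give $\pi$ the reward

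$$\sum_z c(z)\,u_i(z)\,\mu(h(z,\pi)),$$

summing over these leaves. Leaves at which $i$ never moved contribute in the same way to the empty path.

A pure deviation earns the total reward of the paths it follows. Its best payoff is thus given by backward induction, with maxima at decisions and sums at observations. Introduce a variable for each path, constrain it by the corresponding linear inequalities, and require the root variable to be at most $i$'s honest payoff. This is a linear program for the optimal equilibrium.

A path is determined by its endpoint and an interleaving of at most $H$ actions with at most $H$ queries. The program therefore has size $2^{O(H)}\operatorname{poly}(N)$.

(b) Under a turn order, a deviator knows the word $w$ of senders so far. Paths with the same UTC node and the same $w$ have identical continuations and rewards, so they can share a variable. It remains to limit the words.

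Say that $i$ *explains* $w$ if $w$ is a prefix of a word obtained from $\omega$ by replacing each letter $i$ with a finite, possibly empty, run of $i$'s. Call $w$ *ambiguous* if two players explain it. Prefixes of $\omega$ are ambiguous, as are prefixes of ambiguous words. A lone deviator always explains the actual word.

Modify the mediator so that, once only one player explains $w$, it ignores that player's later messages. Honest play is unchanged. A deviator gains nothing, since it could have fallen silent at that point. We may therefore restrict the program to such mediators, and stop updating $w$ when it becomes unambiguous.

Now suppose that both $i$ and $k$ explain $w$. Cut $\omega$ and $w$ at the letters outside $\{i,k\}$. These letters agree, so the pieces correspond. Since there is no rally, each piece of $\omega$ has the form $i^ak^bi^c$, up to exchanging $i$ and $k$.

Because $k$ explains $w$, the corresponding piece of $w$ is some $i^ak^{b'}i^c$, or a prefix of one if it is the last piece. Because $i$ explains $w$, we have $b'=b$ in all but the last piece. So $w$ is a prefix of $\omega$ followed by at most three runs.

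Transcripts have length at most $N$. Only $O(n^2N^4)$ ambiguous words, and their one-letter extensions, are therefore needed. A relevant transcript is determined by a game node and a merged path, so the whole program has polynomial size. ∎

## 6 Hardness in the Presence of a Rally

The *exact problem* asks whether some equilibrium has value at least $v$. In the *approximate problem*, utilities and objective lie in $[-1,1]$, and $\varepsilon>0$ is given in binary. One must distinguish the case that some equilibrium has value at least $v$ from the case that every $\varepsilon$-equilibrium has value below $v-\varepsilon$.

**Theorem 6.1.** *Fix a periodic turn order with a rally.*

*(a) The exact problem is EXP-complete. It is EXP-hard even to distinguish optimal value $1$ from optimal value $0$ for a $\{0,1\}$-valued objective.*

*(b) The approximate problem is PSPACE-complete. It is PSPACE-hard even when $1/\varepsilon$ is polynomial in $N$.*

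The proof passes through *quantified linear programs*. Such a program has variables $x_1,\dots,x_m$, which are set in order. An existential player sets some of them in $[0,1]$, and a universal player sets the others in $\{0,1\}$. The program also has a list of rational affine functions $\ell$, each involving at most one universal variable. It is *$\eta$-true* if the existential player can guarantee $\ell(x)\le\eta$ for every $\ell$, and *true* if it is $0$-true.

**Theorem 6.2.** *(a) Deciding whether a quantified linear program is true is EXP-complete.*

*(b) For some inverse-polynomial $\eta$, it is PSPACE-hard to distinguish true programs from programs that are not $\eta$-true, even with all coefficients in $\{0,\pm1\}$.*

**Lemma 6.3.** *Fix a periodic $\omega$ with a rally. Given a program whose coefficient vectors have $\ell_1$-norm at most $\Lambda\ge1$, one can construct in polynomial time a game following $\omega$, with utilities of magnitude $O(m\Lambda)$, and a set $E$ of leaves, such that:*

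1. *If the program is true, some equilibrium reaches $E$ with probability $1$.*
2. *If an $\varepsilon$-equilibrium reaches $E$ with probability $\lambda>0$, the program is $\eta$-true for $\eta=8\varepsilon(1+2\Lambda)/\lambda$.*

These are proved in Appendices C and D.

*Proof of Theorem 6.1.* For both lower bounds, apply Lemma 6.3 to Theorem 6.2, with the indicator of $E$ as the objective. In (b), rescale the utilities, take $v=1$, and choose a small enough inverse-polynomial $\varepsilon$. Membership in EXP follows from Theorem 5.1(a).

For membership in PSPACE, round the reply distributions of a direct mediator to multiples of $2^{-B}$. Under any strategy profile, this moves the outcome by at most $N^22^{-B}$ in total variation. For a suitable $B=O(\log(N/\varepsilon))$, it thus suffices to decide whether a rounded direct $\varepsilon$-equilibrium has value at least $v-\varepsilon$. For a rounded mediator, all weights $\mu(h)$ and all backward-induction values have polynomial bit length.

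Group these numbers by their full sender word, merging paths as at the start of the proof of Theorem 5.1(b). Each group has polynomial size. Subdivide the deviator's transitions so that each appends at most one letter, and attach each leaf's reward where play ends. The objective and root constraints then involve only prefixes of $\omega$. Every other constraint involves one word and its one-letter extensions.

An alternating machine first guesses the groups for the prefixes of $\omega$. It then descends the tree of words, guessing the remaining groups of the current word's children, checking the constraints, and choosing a child universally. This takes polynomial time, and alternating polynomial time equals PSPACE. ∎

## 7 Conclusion and Future Research

Untimed communication equilibrium lies between linear correlated and timed communication equilibrium, and it satisfies a revelation principle. The turn order decides both whether it differs from the timed concept and whether it can be optimized efficiently. Three questions remain.

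1. Is the approximate problem hard for constant $\varepsilon$?
2. Is there a similar dichotomy when the identity of the next mover depends on the history?
3. What changes if players must also be rational off the equilibrium path?

## References

- I. Abraham, D. Dolev, I. Geffner and J. Halpern. Implementing mediators with asynchronous cheap talk. PODC, 2019.
- V. Cheval, F. Horn, S. Paul and M. Shirmohammadi. On the complexity of the optimal correlated equilibria in extensive-form games. 2026.
- D. Dobkin, R. Lipton and S. Reiss. Linear programming is log-space hard for P. *Inf. Process. Lett.*, 1979.
- G. Farina and C. Pipis. Polynomial-time linear-swap regret minimization in imperfect-information sequential games. arXiv:2307.05448, 2023.
- F. Forges. An approach to communication equilibria. *Econometrica*, 1986.
- R. Gallego, L. Würflinger, R. Chaves, A. Acín and M. Navascués. Nonlocality in sequential correlation scenarios. arXiv:1308.0477, 2013.
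- S. Jakobsen, T. Sørensen and V. Conitzer. Timeability of extensive-form games. ITCS, 2016.
- U. Lorenz, A. Martin and J. Wolf. Polyhedral and algorithmic properties of quantified linear programs. ESA, 2010.
- R. Myerson. Multistage games with communication. *Econometrica*, 1986.
- T. Rabin and M. Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. STOC, 1989.
- J. Renault and T. Tomala. Communication equilibrium payoffs in repeated games with imperfect monitoring. *Games Econ. Behav.*, 2004.
- A. Shen. IP = PSPACE: simplified proof. *J. ACM*, 1992.
- H. Siegelmann and E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.
- L. Stockmeyer and A. Meyer. Word problems requiring exponential time. STOC, 1973.
- K. Subramani. On a decision procedure for quantified linear programs. *Ann. Math. Artif. Intell.*, 2007.
- B. von Stengel and F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Math. Oper. Res.*, 2008.
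- B. H. Zhang, G. Farina and T. Sandholm. Mediator interpretation and faster learning algorithms for linear correlated equilibria in general extensive-form games. arXiv:2310.15935, 2023.
- B. H. Zhang and T. Sandholm. Polynomial-time optimal equilibria with a mediator in extensive-form games. arXiv:2206.15395, 2022.

## A Discussion

### A.1 How Much Asynchrony Is Needed

Part 2 of Lemma 6.3 uses only deviations that move a run of queries across a single run of the opponent. With two alternating players, this means sending a query one turn early or one turn late. For direct mediators, the lower bounds therefore persist if deviators may never be more than one turn out of step.

### A.2 Mediators That Cannot See the Order

Call a direct mediator *order-blind* if $\mu(h)$ depends only on the reported sequences, so that $\mu(h)=P(\tilde\sigma_1,\dots,\tilde\sigma_n)$. The possible arrays $P$ are the nonnegative ones with $P(\varnothing,\dots,\varnothing)=1$ that satisfy the sequence-form flow equations in each argument. These are the sequential no-signaling correlations of Gallego et al. (2013).

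The rewards in Theorem 5.1 then depend only on the UTC node. For a fixed number of players, an optimal order-blind equilibrium can thus be found in polynomial time in every game. The hardness comes from the mediator's ability to react to who spoke first.

## B Previous Results and Techniques

The closest work is ZFS, which poses the question and gives the informal argument behind the sufficiency half of Theorem 3.3. Theorem 3.2 follows the usual simulation argument of Forges (1986) and Myerson (1986). Theorem 5.1 builds on the single-deviator construction of Zhang and Sandholm (2022).

Abraham et al. (2019) study asynchronous communication before a one-shot game. Jakobsen et al. (2016) study which games can be given a clock. Punishing several suspects at once is a theme of Renault and Tomala (2004). For a different concept, Cheval et al. (2026) prove that optimal normal-form correlated equilibrium is PSPACE-hard in multiplayer games.

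Quantified linear programs were studied by Subramani (2007) and Lorenz et al. (2010), and the best lower bound we know from that literature is coNP-hardness. Membership in PSPACE has been stated there on the basis of a polynomial bound on bit lengths. No such bound holds when the number of alternations is unbounded: Step 3 below, applied to the relation $\beta=\alpha/2$ from the initial value $1$, forces the number $2^{-2^r}$.

Simulating computation by linear constraints goes back to Dobkin et al. (1979). Other borrowed tools are credited where they are used.

## C Proof of Theorem 6.2

### C.1 Exact Programs

For membership in EXP, create a copy of each existential variable for each assignment of the preceding universal variables. This gives a linear program of exponential size.

For hardness, fix a language in EXP.

**Step 1: a piecewise-linear iteration.** We use the encoding of Siegelmann and Sontag (1995). Decide the language with a machine that has two binary stacks and idles after halting. Encode a stack $e_1e_2\cdots$ as $q=\sum_l(2e_l+1)4^{-l}$.

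Write $v_+=\max(v,0)$ and $\operatorname{clip}(v)=v_+-(v-1)_+$. Then $\operatorname{clip}(4q)$ tests whether the stack is nonempty, and $\operatorname{clip}(4q-2)$ is its top bit. Pushing or popping a known bit is affine in $q$. For a bit $e$ and $v\in[0,1]$, we have $ev=(e+v-1)_+$, which implements Boolean gates and selection among cases.

One step of the machine is thus a fixed network of units $(\text{affine})_+$. Carry the constant $1$ as a unit, pad the number of layers to a power of two, and join the layers in a cycle. Start with all layers but the first set to zero, so that only one layer is nonzero at any time.

This gives constants $d,C$ and a rational $d\times d$ matrix $W$ with the following property. From the input, we can compute in polynomial time a vector $z_0$ and a polynomially bounded $r$ such that the iteration

$$z_t=(Wz_{t-1})_+ \tag{1}$$

stays in $[0,C]^d$, and, for $T=2^r$, the first coordinate of $z_T$ is $1$ exactly when the input is accepted.

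**Step 2: linear constraints that force the iteration.** Fix a rational $\gamma\in(0,1/2]$ such that each column of $\gamma W$ has $\ell_1$-norm at most $1/4$. For $1\le t\le T$, take unknowns $z_t\in[0,C]^d$, $y_t\in[0,2]^d$ and $a_t\in[0,2Cd]$. Set $y_{T+1}=0$ and $a_{T+1}=0$, and impose

$$z_t\ge Wz_{t-1},\qquad y_t\le\mathbf 1+\gamma W^\top y_{t+1},\qquad a_t=\langle\mathbf 1,z_t\rangle+\gamma a_{t+1}, \tag{2}$$

$$a_1\le\langle y_1,Wz_0\rangle. \tag{3}$$

Constraint (3) is linear because $z_0$ is given. Telescoping yields

$$a_1-\langle y_1,Wz_0\rangle=\sum_{t=1}^T\gamma^{t-1}\Big[\langle z_t,\ \mathbf 1+\gamma W^\top y_{t+1}-y_t\rangle+\langle y_t,\ z_t-Wz_{t-1}\rangle\Big].$$

By (2), every coordinatewise product on the right is nonnegative. By (3), all of them vanish.

The entries of $\mathbf 1+\gamma W^\top y_{t+1}$ lie in $[1/2,3/2]$. So wherever $z_t$ is positive, $y_t$ is positive, and hence $z_t$ equals $Wz_{t-1}$ in that coordinate. Wherever $z_t$ is zero, $Wz_{t-1}$ is nonpositive. Thus (1) holds.

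Conversely, given the true trajectory, define $a_t$ and $y_t$ backwards. Let $y_t$ equal $\mathbf 1+\gamma W^\top y_{t+1}$ where $z_t$ is positive, and $0$ elsewhere. All the products vanish, so (2) and (3) hold.

**Step 3: compression.** Let $\xi_t=(z_t,y_{t+1},a_{t+1})$, rescaled to the unit cube. Then (2) is a linear system $R(\xi_{t-1},\xi_t)$ that does not depend on $t$. All remaining conditions, including acceptance, involve only $\xi_0$ and $\xi_T$.

We now use the halving argument of Stockmeyer and Meyer (1973). The existential player chooses endpoints $\alpha_r,\beta_r$ satisfying those remaining conditions. For $l=r,\dots,1$, it chooses a midpoint $\nu_l$, the universal player chooses a bit $b_l$, and the existential player chooses $\alpha_{l-1},\beta_{l-1}$ subject to

$$\|(\alpha_{l-1},\beta_{l-1})-(\alpha_l,\nu_l)\|_\infty\le b_l,\qquad \|(\alpha_{l-1},\beta_{l-1})-(\nu_l,\beta_l)\|_\infty\le1-b_l.$$

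Finally, require $R(\alpha_0,\beta_0)$.

By induction, the existential player wins from level $l$ exactly when an $R$-path of length $2^l$ joins $\alpha_l$ to $\beta_l$. The program has polynomial size, and it is true exactly when the input is accepted. ∎

### C.2 Programs with Slack

Take a quantified Boolean formula whose clauses have at most three literals and whose variables each occur at most three times. Deciding such formulas is PSPACE-hard, since occurrences can be replaced by innermost existential copies, tied to the original variable by a cycle of implications.

We use the interactive proof of Shen (1992), over a field of characteristic two and polynomial size. It has perfect completeness and soundness error at most $1/2$, and it runs as follows.

The verifier holds a claim, which is one field element. In each of polynomially many rounds, the prover sends a univariate polynomial of degree at most three. The verifier checks it against the claim and at most one earlier random element. It then evaluates the polynomial at a fresh public random element to obtain the next claim. The last claim is compared with a product of clause polynomials, each depending on at most three random elements.

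Apart from its coins, the verifier stores only a constant number of field elements. Its computation is therefore a layered graph with polynomially many nodes and edges, say $S$ in total. Each edge is labeled by a conjunction of literals in the coins drawn so far, and is *legal* if they hold. Acceptance means following legal edges from the source to an accepting sink.

Make the coins universal variables. Give each edge $e$ an existential variable $\varphi_e$, set when its layer is reached. Require that $\varphi_e$ be at most each literal on $e$. At every node except the accepting sink, require that outflow be at least inflow, with the source's inflow defined as $1$. If the formula is true, the honest prover's path makes this program true.

Suppose that the program is $\eta$-true. Zero out the flow on illegal edges, and let $I(v)$ and $O(v)$ be the resulting inflow and outflow at node $v$. Then

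$$I(v)-O(v)\le\eta\,(1+\operatorname{outdeg}v).$$

Consider a prover that leaves $v$ along a legal edge $e$ with probability $\varphi_e/\max(I(v),O(v))$, and otherwise gives up. It uses only coins already drawn. For any fixed coins, induction shows that it reaches $v$ with probability at most $I(v)$, so it gives up there with probability at most $(I(v)-O(v))_+$.

The prover is thus accepted with probability at least $1-\eta S$. For $\eta=1/(4S)$, soundness implies that the formula is true. ∎

## D Proof of Lemma 6.3

The idea is to represent each variable by the probability with which the mediator reveals a secret. For a universal variable, revealing the secret to whoever asks first is unsafe, so the order of the queries fixes that variable.

### D.1 The Game

Rename the players so that $\omega$ contains a rally $1^+2^+1^+2^+$. By periodicity, its first $O(m)$ turns contain $m+4$ disjoint rallies. All turns not mentioned below have a single action. Players observe only their own actions, what they are told below, and that play has not ended. Players other than 1 and 2 always get zero.

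Fix a prime $p\in(2m,4m]$. For $s\in\mathbb F_p$ and $1\le t\le m$, let $\chi_t(s)$ be $1$ if $s=t$, be $-1$ if $s=-t$, and be $0$ otherwise.

1. **First rally.** Player 1, and then player 2, either *quits* or privately chooses a *test* from the list below. Quitting ends the game with zero payoffs.

2. **Deal.** Chance draws $s_i,\alpha_i,\beta_i\in\mathbb F_p$ uniformly and independently for $i=1,2$. For $\{i,k\}=\{1,2\}$, player $i$ learns its *type* $(s_i,\alpha_i,\beta_i,\kappa_i)$, where
$$\kappa_i=\alpha_ks_i+\beta_k. \tag{4}$$
The *secret* is $s=s_1+s_2$. This way of authenticating shares is due to Rabin and Ben-Or (1989).

3. **Second and third rallies.** The second has no choices. In the third, each of the two players has one chance to *burn*, which ends the game with payoff $-L$ for both.

4. **Roles.** Chance uniformly selects one of the two as *attacker* and the other as *defender*, and tells them. Let $E$ be the set of leaves beyond this point.

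5. **Stages $t=1,\dots,m$.** Each stage is a rally, with runs $R_1R_2R_3R_4$. Player 1's *early turn* is the last of $R_1$, and its *answer turn* is the first of $R_3$. For player 2, both are the first turn of $R_2$. On its answer turn, the defender plays $d_t\in\{0,\pm1\}$. After one nonzero answer, its later answers are forced to be $0$.

6. **Last rally.** Each of the two players has a *late turn*, and the game ends after this rally.

Each player's early turn in a stage precedes the other's answer turn in that stage.

Put $D_t=\frac p2\chi_t(s)d_t$. Let $X_t=1-D_t$ if the defender is player 2 and $x_t$ is universal, and let $X_t=D_t$ otherwise. Some tests let the attacker place one bet $e\in\{0,\pm1\}$ on a stage $t$, worth $B_t=\frac p2\chi_t(s)e$. The attacker's test determines its payoff $g$.

| Test | Bet | Payoff $g$ |
|---|---|---|
| Null | None | $0$ |
| Range, two for each $t$ | None | $-D_t$ and $D_t-1$, respectively |
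| Constraint, for each $\ell$ | None | $\ell(X)$ |
| Copy, for each existential $x_t$ | On the late turn | $B_t-D_t$ |
| Race, for each universal $x_t$ | On the early turn of stage $t$ | $B_t$ |

The defender gets $-2g$. Choose $L=O(m\Lambda)$ to exceed the magnitude of every payoff in $E$.

There are only $2m+1$ possible answer sequences and at most one bet, so the tree has polynomial size.

### D.2 True Programs Give Equilibria

Fix a winning existential strategy, and define a direct mediator as follows. It recommends the null test. At a burn query, it recommends continuing if both types have been reported and satisfy (4), and burning otherwise. A player can thus reach an *answer query*, meaning a query for a defender's answer turn, only after the mediator has reconstructed a secret $s$.

When the first answer query for stage $t$ arrives, the mediator fixes $x_t$. All earlier variables are fixed by then.

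- If $x_t$ is universal, it is $0$ if the query came from player 1, and $1$ otherwise.
- If $x_t$ is existential, it is given by the winning strategy.

Let $\rho^i_t=1-x_t$ if $i=2$ and $x_t$ is universal, and let $\rho^i_t=x_t$ otherwise. The mediator answers player $i$'s stage-$t$ query with $\chi_t(s)$ with probability $\rho^i_t$, and with $0$ otherwise, using fresh randomness. In a universal stage, whoever asks first has $\rho^i_t=0$.

Honest play reaches $E$ and pays zero. Consider a pure deviation by $i\in\{1,2\}$ against the honest player $k$. We may assume that $i$ neither quits nor burns. Its test is fixed, since all replies before the deal are deterministic. Condition on its type. Then $(s_k,\alpha_k)$ is uniform, and the content and timing of $i$'s type report are determined.

**False or missing reports.** A false report $(s_i',\alpha_i',\beta_i',\kappa_i')$ passes (4) only if

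$$\kappa_i'-\kappa_i=\alpha_k(s_i'-s_i)\qquad\text{and}\qquad(\alpha_i'-\alpha_i)s_k=\beta_i-\beta_i'.$$

This has probability at most $1/p$. So if $i$ has not reported its true type by $k$'s burn turn, its expected payoff is at most $-L(1-1/p)+L/p\le0$.

**True reports.** Now the mediator knows $s$, which is uniform. As defender, $i$ gets zero, because $k$ chose the null test. Condition on $i$ being the attacker.

Consider the order of queries that results when all of $i$'s answer queries receive the reply $0$. This order fixes a vector $x$ with $\ell(x)\le0$ for every $\ell$, and hence fixes the numbers $\rho$.

The scores $D_t$ and $B_t$ vanish unless $s=\pm t$. In that event, only stage $t$ can produce a nonzero reply. Play therefore follows the order above at least until the first answer query for stage $t$, and the mediator fixes the same $x_t$. Hence

$$\mathbb E D_t=\tfrac p2\cdot\tfrac2p\,\rho^k_t=\rho^k_t,\qquad\text{and so}\qquad\mathbb E X=x.$$

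On the event $s=\pm t$, a bet placed without having seen a nonzero reply is independent of the sign. So $\mathbb E B_t\le\rho^i_t$ if $i$ queries stage $t$ before betting, and $\mathbb E B_t=0$ otherwise.

The range and constraint tests thus have nonpositive expected payoff. So do the copy tests, since $\rho^i_t=\rho^k_t$ in existential stages. In a race test, a query made before the bet precedes the defender's query, so $\rho^i_t=0$. No deviation is profitable, which proves part 1.

### D.3 Equilibria Give True Programs

By Theorem 3.2, take a direct $\varepsilon$-equilibrium with $\Pr[E]=\lambda>0$. Let

$$G_i=\mathbb E\big[g\cdot\mathbf 1\{E\text{ occurs and }i\text{ attacks}\}\big].$$

For an assignment $b$ of the universal variables, define *schedule $b$* as follows. In a universal stage with $b_t=0$, the queries of the four runs arrive in the order $R_1R_3R_2R_4$. All other queries arrive in the normal order.

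Either player can produce this schedule alone. Player 1 sends the queries of $R_3$ on the last turn of $R_1$. Player 2 holds the queries of $R_2$ until the first turn of $R_4$.

For a test $\tau$ and an assignment $b$, consider the following deviation of $i$.

- It quits if told to. Otherwise it chooses $\tau$, but keeps reporting as though it had chosen the recommended test.
- It is otherwise honest, unless it becomes the attacker.
- As attacker, it sends the queries of an obedient defender, according to schedule $b$.

The last step is possible because a defender observes nothing after learning its role.

This deviation changes $i$'s payoff only when $i$ attacks. Therefore

$$\tfrac\lambda2\,\mathbb E[g\mid E,\ i\text{ attacks using }\tau,b]\le G_i+\varepsilon. \tag{5}$$

The null test gives $G_i\ge-\varepsilon$. Each player can also secure zero by quitting, so the total equilibrium payoff satisfies

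$$-(G_1+G_2)-2L\Pr[\text{burn}]\ge-2\varepsilon. \tag{6}$$

Thus $G_i\le3\varepsilon$. By (5), every test has conditional expected payoff at most $\delta=8\varepsilon/\lambda$ under every schedule.

Conditional on $E$, *the joint law of the secret and the transcript under schedule $b$ is the same whichever player is the deviating attacker, and whichever test it uses*. In every case, the mediator sees honest play before the roles are drawn, followed by two obedient defenders querying in the order $b$. Under this common law, let $r^i_t$ be the reply to $i$'s answer query in stage $t$, and put

$$\pi^i_t(b)=\tfrac p2\,\mathbb E[\chi_t(s)\,r^i_t].$$

This number depends only on the bits of $b$ up to stage $t$.

An honest defender $k$ has $\mathbb E D_t=\pi^k_t$. An attacker $i$ that bets $r^i_t$ has $\mathbb E B_t=\pi^i_t$. We obtain three facts.

- The range tests give $\pi^1_t,\pi^2_t\in[-\delta,1+\delta]$.
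- The copy tests, applied to both attackers, give $|\pi^1_t-\pi^2_t|\le\delta$ in existential stages.
- In a universal stage with $b_t=0$, attacker 1 knows its reply by its early turn, so the race test gives $|\pi^1_t|\le\delta$. If $b_t=1$, the same holds for attacker 2, so $|\pi^2_t|\le\delta$.

Let the existential player choose $x_t=\operatorname{clip}(\pi^1_t(b))$. This is a legal strategy, since it uses only earlier universal bits. Set $x_t=b_t$ for the universal variables.

Fix a constraint $\ell$. If it contains a universal variable with value $1$, take $k=2$. Otherwise take $k=1$. With $k$ defending, the three facts show that $\mathbb E X$ is within $2\delta$ of $x$ on every variable of $\ell$. The constraint test gives $\ell(\mathbb E X)\le\delta$. Hence $\ell(x)\le\delta(1+2\Lambda)$, which proves part 2. ∎

**Remark (Social welfare).** Delete the quit actions. In every equilibrium, (5) still gives $G_i\ge0$, and the social welfare is the left side of (6). Welfare zero therefore forces $G_1=G_2=0$ and $\lambda=1$, and the argument above applies with $\delta=0$. Conversely, the equilibrium of Appendix D.2 has welfare zero. So the exact problem is EXP-complete for social welfare as well.
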